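# The Version Age of Gossip in Networks of Small Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yates showed that the average version age in a Poisson gossip network with $n$ nodes satisfies a recursion over as many as $2^n-1$ node sets, and suggested that the many paths from the source make this cost unavoidable. This work replaces the recursion by a deterministic method whose exponent depends only on the treewidth $k$ of the network. For arbitrary rational rates and an input of $L$ bits, the method returns $b$ significant bits of the age in time $(Lb)^{O(k)}$. For polynomially bounded integer rates, it returns the exact age in time $n^{O(k)}$, which is $2^{O(\sqrt n\log n)}$ on planar networks. In the other direction, exact evaluation is #P-hard for uniform gossip on planar 4-regular graphs, and $k$ cannot be removed from the exponent unless $\mathrm{FPT}=\mathrm{W}[1]$.

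## I. Introduction

In a gossip network, nodes follow a changing source by passing their newest information to one another at random times. The version age of a node counts the source updates that it has yet to learn of. The main theorem of Yates [1] expresses the average age of a node set through the ages of sets with one more node. It holds for all topologies and rates, and it underlies much of the later literature [2].

On the complete graph and the ring, symmetry collapses this recursion to $n$ equations. Without symmetry it can generate exponentially many, even on a tree. The conclusion of [1] suggests that exponential complexity is inherent, because updates can reach a node along many paths.

This work shows that the number of paths is not the obstacle. For any fixed treewidth and arbitrary rational rates, the age can be computed in time polynomial in the input length and in the number of digits requested. The method rewrites the recursion as an integral with one time variable per node. Partial integrals are analytic in the *gaps* between these times, so they have short and accurate descriptions even when the rates differ exponentially.

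We also prove hardness results for exact evaluation. For integer rates written in unary, they combine with the algorithm to classify every minor-closed family of topologies as polynomial-time solvable or #P-hard.

## II. System Model and Summary of Results

The model is that of [1]. Source node $0$ creates versions as a Poisson process of rate $\lambda_{00}$. The other nodes form the set $\mathcal N=\{1,\dots,n\}$, with $n\ge2$. Node $i\in\{0\}\cup\mathcal N$ transmits to $j\in\mathcal N\setminus\{i\}$ as a Poisson process of rate $\lambda_{ij}$, and $j$ keeps the newer version. All these processes are independent.

We call $(i,j)$ a *link* if $i\ne j$ and $\lambda_{ij}>0$. We assume throughout that every node is reachable from the source along links. The sum of the link rates is $\Lambda$, and the smallest link rate is $\lambda_{\min}$.

For nonempty $S\subseteq\mathcal N$, let $\bar v_S$ be the limiting expected version age of the freshest node in $S$. It is proportional to $\lambda_{00}$, so we set $\lambda_{00}=1$. Define

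$$\lambda_i(S)=\sum_{j\in S}\lambda_{ij},\qquad \mu(S)=\lambda_0(S)+\sum_{i\in\mathcal N\setminus S}\lambda_i(S).$$

Reachability gives $\lambda_{\min}\le\mu(S)\le\Lambda$. The theorem of Yates [1, Theorem 1] states that

$$\bar v_S=\frac{1+\sum_{i\in\mathcal N\setminus S}\lambda_i(S)\,\bar v_{S\cup\{i\}}}{\mu(S)}.\tag{1}$$

Repeated substitution gives

$$\bar v_S=\sum_{(i_1,\dots,i_r)}\frac{\prod_{q=1}^{r}\lambda_{i_q}(S_{q-1})}{\prod_{q=0}^{r}\mu(S_q)},\qquad S_q=S\cup\{i_1,\dots,i_q\}.\tag{2}$$

The sum is over sequences of $r\ge0$ distinct nodes of $\mathcal N\setminus S$. When the numerator is positive, we call $S_0\subset\dots\subset S_r$ a *chain*. A chain has at most $n$ sets. Multiplying all link rates by a constant divides $\bar v_S$ by that constant.

Let $G$ be the undirected graph on $\mathcal N$ that joins $i$ and $j$ when $\lambda_{ij}+\lambda_{ji}>0$. The treewidth of the network is that of $G$. The source is not a vertex of $G$, so its links are unrestricted. The main result is the following.

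**Theorem 1.** *Consider a network of treewidth at most $k$, where $k\ge1$, and a nonempty set $S\subseteq\mathcal N$.*

*(a) If the rates are rational and the input has $L$ bits, then for any integer $b\ge2$ a deterministic algorithm computes $\tilde v$ with $|\tilde v-\bar v_S|\le2^{-b}\bar v_S$ in time*
$$b^{k+O(1)}(L\log b)^{O(k)}.$$

*(b) If the rates are integers, a deterministic algorithm computes the rational number $\bar v_S$ exactly in time*
$$\Lambda^{k+O(1)}(n\log\Lambda)^{O(k)}.$$

*All implied constants are absolute.*

The proof is in Section V. When $k$ is of order $n$, recursion (1) remains the faster method. The next three results, proved in Section IV, address the restrictions in Theorem 1. First, exact output cannot be required in part (a).

**Proposition 1.** *There are networks in which $G$ is a star, the rates are integers of at most $n$ bits, and the reduced denominator of the age at the center has $\Omega(2^n)$ bits.*

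Second, small degrees, planarity and uniform rates do not substitute for small treewidth.

**Theorem 2.** *Exact computation of the age of a given node is #P-hard under polynomial-time Turing reductions in each of these settings.*

*(a) $G$ is connected, planar and 4-regular, every edge has rate $1$ in both directions, and the source updates every node at a common integer rate $s\le n^2$.*

*(b) $G$ is planar and 4-regular but possibly disconnected, every edge has rate $1/4$ in both directions, and the source updates every node at rate $1/n$.*

Setting (b) is the normalization used in [1]. Third, the exponent of $\Lambda$ is hard to improve.

**Theorem 3.** *Consider exact computation of the age of a node in networks with integer rates, no directed cycles, and treewidth at most $k$.*

*(a) Unless $\mathrm{FPT}=\mathrm W[1]$, no algorithm runs in time $f(k)\Lambda^{O(1)}$ for a computable function $f$.*

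*(b) For every sufficiently large fixed $k$, an algorithm with running time $\Lambda^{k-2}\operatorname{poly}(n)$ would solve Subset Sum with $m$ items and target $T$ in time $T^{1-1/k}\operatorname{poly}(m)$.*

We know of no Subset Sum algorithm as fast as the one in (b).

**Corollary 1.** *Let $\mathcal G$ be a minor-closed class of graphs. Consider exact computation of the age for $G\in\mathcal G$ and integer rates written in unary. The problem is solvable in polynomial time if $\mathcal G$ omits some planar graph, and it is #P-hard otherwise.*

Indeed, a minor-closed class that omits a planar graph has bounded treewidth [3], so Theorem 1(b) applies. Otherwise Theorem 2(a) applies.

## III. Related Work

Most work after [1] concerns the growth of the age with $n$, for example on rings and clustered networks [4] and on grids and generalized rings [5]. Maranzatto and Michelen [6] identified the age with a first-passage time under independent exponential link delays. For uniform gossip, they determined it up to factors that depend on the maximum degree. Their identity also permits Monte Carlo estimation, at a cost exponential in the number of bits requested.

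For shortest paths with exponential lengths, a recursion over cuts similar to (1) goes back to Kulkarni [7]. Lapus, Simon and Tittmann [8] give efficient schemes for special graphs, including two-terminal series-parallel graphs.

The closest earlier work is by Ando. In [9], he integrates one time variable per vertex along a tree decomposition, and we use this idea. He obtains the exact distribution of the *longest* path in an acyclic graph with unit-rate exponential lengths in time $n^{O(k)}$. In [10], he treats distribution functions of shortest and longest paths with identically distributed lengths. He proves #P-hardness for a class of distributions that includes the exponential, and gives an $n^{O(k^2)}$ algorithm for uniform lengths.

Theorem 1 allows directed cycles and arbitrary unequal rates, has an exponent linear in $k$, and in part (a) depends on the rates only through their bit length. Theorem 2 concerns the mean age under uniform gossip on planar regular graphs.

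Counting linear extensions has a similar complexity: it takes time $n^{k+O(1)}$ [11] and is W[1]-hard in the treewidth $k$ of the cover graph [12]. Our reductions use Valiant's interpolation method [13], and piecewise Chebyshev interpolation is a standard numerical tool. None of our results assumes the exponential time hypothesis, a refutation of which was announced in [14]. In particular, we do not claim a $2^{\Omega(n)}$ time bound for small rates.

## IV. Applications and Limits of Theorem 1

### A. Toy example: proof of Proposition 1

Take center $n$ and $m=n-1\ge2$ leaves. Leaf $l$ sends to the center at rate $a_l=2^{l-1}$ and receives from the source at rate $2a_l$. There are no other links.

For $S=\{n\}$, the integral in Lemma 3 of Section V factors over the leaves. Leaf $l$ contributes

$$e^{-a_lt}+\int_0^t a_le^{-a_lu}e^{-2a_l(t-u)}\,du=2e^{-a_lt}-e^{-2a_lt}.$$

Hence

$$\bar v_{\{n\}}=\int_0^\infty\prod_{l=1}^m\left(2e^{-a_lt}-e^{-2a_lt}\right)dt=\sum_{X\subseteq\{1,\dots,m\}}\frac{(-1)^{|X|}\,2^{m-|X|}}{2^m-1+\sum_{l\in X}a_l}.$$

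The denominators are the integers from $2^m-1$ to $2^{m+1}-2$, each occurring once. A prime in $[2^m,2^{m+1}-2]$ divides exactly one denominator and no numerator, so it divides the reduced denominator of the sum. By the prime number theorem, the product of these primes has $\Omega(2^m)$ bits. ∎

The fraction is exponentially long, yet the integral is easy to approximate. Theorem 1(a) extends this observation to any fixed treewidth.

### B. Trees, rings and grids

Suppose the source updates each node at rate $1/n$, and each node divides rate $1$ equally among its neighbors. Then $L=n^{O(1)}$, so Theorem 1(a) gives any polynomial number of bits in time $n^{O(k)}$. If $G$ is $\Delta$-regular, multiplying the rates by $n\Delta$ makes them integers with $\Lambda=O(n^3)$. The exact age then also costs $n^{O(k)}$.

| Network | Treewidth | Time by Theorem 1 |
|---|---|---|
| Complete binary tree | $1$ | $n^{O(1)}$ |
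| Ladder | $2$ | $n^{O(1)}$ |
| Ring with $f\ge2$ neighbors on each side | at most $2f$ | $n^{O(f)}$ |
| Square grid or torus | $O(\sqrt n)$ | $2^{O(\sqrt n\log n)}$ |

The bounds in the last row also hold for every planar graph [15, Ch. 7].

By comparison, (1) started at node $i$ visits every connected set containing $i$. Each graph in the table has such a set with $\Omega(n)$ outside neighbors, so (1) visits $2^{\Omega(n)}$ sets. The ladder has exponentially many end-to-end paths and is still handled in polynomial time.

### C. Proof of Theorem 2

Let $H$ be a 4-regular graph on $n$ nodes, with unit link rates and source rate $s$ at each node. Write $e(S)$ for the number of edges inside $S$, and put $y=s+4$. Then

$$\mu(S)=y|S|-2e(S).$$

By (2), the total age $\Sigma(y)=\sum_i\bar v_{\{i\}}$ is a rational function of $y$. The sets of a chain starting from a single node are connected and have distinct sizes. A connected set of size $q$ has $q-1\le e(S)\le2q$. Therefore

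$$\Sigma(y)\prod_{q=1}^n\prod_{e=q-1}^{2q}(qy-2e)$$

is a polynomial of degree less than $D=n(n+5)/2\le n^2$. The node ages at $D$ distinct values of $s$ thus determine $\Sigma$ by interpolation.

In setting (a), use $s=1,\dots,D$. In setting (b), use $c$ disjoint copies of $H$ for $c=1,\dots,D$. After the rates are multiplied by $4$, each copy has $s=4/(cn)$. In either setting, we recover $\Sigma$ in polynomial time for any connected planar 4-regular $H$.

**Lemma 1.** *Suppose $H$ has no induced $K_{1,3}$, and let $p$ be an odd prime with $p\le n<2p$. Let $Z$ be the number of $p$-node sets that induce a path. Then*

$$\frac{(p-1)!}{p^{p-2}}\operatorname*{Res}_{y=2-2/p}\Sigma(y)\equiv Z\pmod p,$$

*where the left side is a rational number with denominator prime to $p$.*

*Proof.* At $y=2-2/p$,

$$\mu(S)=\frac2p\Bigl[p\bigl(|S|-e(S)\bigr)-|S|\Bigr].\tag{3}$$

A connected set has $|S|-e(S)\le1$. So (3) vanishes on such a set exactly when it induces a tree on $p$ nodes. This tree is a path, since there is no induced $K_{1,3}$. A chain contains at most one such set $U$, and $1/\mu(U)$ has residue $1/p$.

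Fix $U$. There are $2^{p-1}$ chains from a single node to $U$, because in reverse each step removes one of two ends. All their numerator factors are $1$. By (3), the product of $\mu$ over the sets before $U$ is $(2/p)^{p-1}(p-1)!$. The residue of $\Sigma$ is therefore

$$\frac{p^{p-2}}{(p-1)!}\sum_U(1+E_U).$$

Here $1$ accounts for stopping at $U$, and $E_U$ sums over the nonempty continuations beyond $U$.

Each term of $E_U$ is an integer times a nonempty product of factors $1/\mu(S)$ with $p<|S|<2p$. By (3), each factor is $p$ divided by an integer prime to $p$. Hence $E_U\equiv0\pmod p$. ∎

Counting Hamiltonian cycles in planar graphs of maximum degree three is #P-hard [16]. We may assume that the input graph is connected and has minimum degree at least two. The reduction has four steps.

*Step 1: make the graph cubic.* Replace each vertex of degree two by $K_4$ minus an edge, attaching the two old edges to its two nonadjacent vertices. Each replacement doubles the number of Hamiltonian cycles. That number is half the sum, over the three edges at one vertex, of the number of Hamiltonian cycles through the edge. So it suffices to count the cycles through a given edge $uv$. We may assume that $uv$ is not a bridge.

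*Step 2: turn cycles into paths.* Delete $uv$. At each of $u$ and $v$, attach a block consisting of $K_4$ with one edge subdivided, using a bridge to the subdividing vertex. The result $J$ is connected, planar and cubic. Let $N$ be its number of vertices.

Every Hamiltonian path of $J$ has one end in each block. Each block has eight Hamiltonian paths starting at its subdividing vertex. So the number $Z$ of Hamiltonian paths of $J$ is $64$ times the desired count.

*Step 3: adjust the size.* Replace a vertex outside the blocks by a triangle, with one old edge at each corner. A Hamiltonian path does not end in the triangle, so it uses exactly two of the three edges leaving it. These two edges determine its route through the triangle. The replacement therefore preserves $Z$, and it adds two vertices. For any prime $p>N$, repetition gives a connected planar cubic graph $J_p$ with $p+1$ vertices and $Z$ Hamiltonian paths.

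*Step 4: take the line graph.* The line graph $H$ of $J_p$ is connected, planar and 4-regular, and it has no induced $K_{1,3}$. It has $n=3(p+1)/2$ nodes, so $p\le n<2p$. Its induced $p$-node paths correspond to the simple $p$-edge paths of $J_p$, which are the Hamiltonian paths. Lemma 1 thus yields $Z\bmod p$.

Finally, $Z\le N3^N$. By Chebyshev's estimates, the primes in $(N,cN]$ have product larger than this for some absolute constant $c$. The Chinese remainder theorem recovers $Z$. ∎

In setting (a), every queried network has $O(N)$ nodes. Hence for any $\gamma>0$, a $2^{O(n^\gamma)}$ algorithm for the age would give a $2^{O(N^\gamma)}$ algorithm for this counting problem.

### D. Proof of Theorem 3

**Lemma 2.** *Let $A$ be a $k\times m$ matrix with entries in $\{0,\dots,\beta-1\}$, let $c\in\{0,\dots,m(\beta-1)\}^k$, and let $0\le j\le m$. Put $n=k+m$. One can decide whether some set of $m-j$ columns sums to $c$ using $O(n^4\beta)$ exact age evaluations and $(n\beta)^{O(1)}$ further time. The networks have $n$ nodes, no directed cycles, treewidth at most $k$, and integer rates of total $O(n^4\beta)$. All implied constants are absolute.*

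*Proof.* Let $C=km\beta+1$. Use hubs $h_1,\dots,h_k$ and one relay for each column $l$, and write $h_{k+1}$ for the source. The links are:

- from the source to each relay, at rate $C$;
- from relay $l$ to $h_r$, at rate $A_{rl}+1$;
- from $h_{r+1}$ to $h_r$, at rate $C-\sum_{q\le r}(c_q+m-j)\ge1$.

Deleting the hubs leaves $G$ without edges, so the treewidth is at most $k$. The total rate satisfies $\Lambda\le(n+1)C$.

Every set in a chain from $\{h_1\}$ consists of $h_1,\dots,h_r$ and a set $X$ of relays. Denote this set by $(r,X)$. With $\mu^*=C(j+1)$,

$$\mu(r,X)-\mu^*=C(|X|-j)+\sum_{q\le r}\Bigl[\sum_{l\notin X}(A_{ql}+1)-(c_q+m-j)\Bigr].\tag{4}$$

The sum over $q$ has absolute value less than $C$. So (4) has the sign of $|X|-j$ whenever $|X|\ne j$. It vanishes for all $r=1,\dots,k$ exactly when the complement of $X$ is a solution.

Now add $z$ to the rate from the source to $h_1$, and let $v(z)$ be the age at $h_1$. In (2), each $\mu$ increases by $z$ and the numerators are unchanged. Thus $v(z)\prod_{a=1}^{\Lambda}(z+a)^n$ is a polynomial of degree less than $n\Lambda$. Evaluations at $z=0,\dots,n\Lambda-1$ determine $v$.

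We claim that $v$ has a pole of order $k$ at $-\mu^*$ exactly when a solution exists. Within one chain, all sets with $\mu=\mu^*$ have $|X|=j$, and so they share the same $X$. The term of that chain has a pole of order at most $k$. The order is $k$ exactly when the chain contains $(1,X),\dots,(k,X)$ and the complement of $X$ is a solution. Every solution gives such a chain.

In such a chain, (4) is negative for the $j$ sets before $(1,X)$ and positive for all sets after $(k,X)$. Every coefficient of $(z+\mu^*)^{-k}$ that arises therefore has sign $(-1)^j$, and no cancellation occurs. ∎

*Proof of (a).* We use a standard encoding of the W[1]-hard problem of finding a $q$-clique [15, Ch. 13]. Let the graph have vertices $1,\dots,N$. Create a vertex column for each assignment of a vertex to one of $q$ positions. Create an edge column for each assignment of two adjacent vertices to a pair of positions. A $0/1$ row with target $1$ for each position, and for each pair, forces exactly one of its columns to be chosen.

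For each pair and each position $a$ in it, add a row with target $N$. This row has entry $x$ in the vertex column assigning $x$ to $a$. It has entry $N-x$ in the edge columns of that pair that assign $x$ to $a$, and zeros elsewhere.

These rows force the choices to agree. So a solution with $q+\binom q2$ columns exists exactly when a $q$-clique exists. Lemma 2 applies with $k=q+3\binom q2$ and $\beta=N+1$.

*Proof of (b).* Discard items larger than $T$, and let $\beta=\lceil(T+1)^{1/k}\rceil$. Let column $l$ of $A$ hold the base-$\beta$ digits of item $l$. A set of items sums to $T$ exactly when the sum $c$ of its columns satisfies $\sum_rc_r\beta^{r-1}=T$.

There are at most $m^k$ candidates for $c$, because $0\le c_r<m\beta$ and the earlier coordinates determine $c_r$ modulo $\beta$. Apply Lemma 2 to each candidate and each $j$. For fixed $k$, the total time is $(\beta^{k-1}+\beta^{c_0})\operatorname{poly}(m)$, where $c_0$ is absolute. For $k\ge c_0+1$, this is $T^{1-1/k}\operatorname{poly}(m)$. ∎

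## V. Tree Decompositions for Age Analysis

### A. Version age as an integral

Fix $S$ and put $V=\mathcal N\setminus S$. For $t>0$, give each $i\in V$ a time $\tau_i\in(0,t]$. Set $\tau_j=0$ for $j\in S$, and $\tau_0=t$. Let $\nu_t$ be Lebesgue measure on $(0,t)$ plus a unit mass at $t$. Define

$$F(t)=\int\prod_{\text{links }(i,j)}e^{-\lambda_{ij}(\tau_i-\tau_j)^+}\prod_{\substack{i\in V\\ \tau_i<t}}\Bigl(\sum_{j:\,\tau_j<\tau_i}\lambda_{ij}\Bigr)\prod_{i\in V}\nu_t(d\tau_i).\tag{5}$$

This is the tail of the first-passage time in [6], but we derive what we need directly from (2).

**Lemma 3.** *We have $\int_0^\infty F(t)\,dt=\bar v_S$. For $R>0$,*
$$\int_R^\infty F(t)\,dt\le2^ne^{-\lambda_{\min}R/2}\,\bar v_S.$$

*Proof.* Split the integral according to the nodes $i_1,\dots,i_r\in V$ with times below $t$, listed in increasing order of time. Ties among them have measure zero. Their times cut $(0,t)$ into gaps of lengths $g_0,\dots,g_r$.

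With $S_q$ as in (2), $(\tau_i-\tau_j)^+$ is the sum of those $g_q$ for which $j\in S_q$ and $i\notin S_q$. The integrand is therefore

$$\prod_{q=0}^re^{-\mu(S_q)g_q}\prod_{q=1}^r\lambda_{i_q}(S_{q-1}).$$

The change from $(\tau_{i_1},\dots,\tau_{i_r},t)$ to the gaps has Jacobian $1$. Integrating each gap over $(0,\infty)$ gives (2).

Inserting a factor $e^{\lambda_{\min}t/2}$ replaces each $\mu$ by $\mu-\lambda_{\min}/2\ge\mu/2$. Hence $\int_0^\infty e^{\lambda_{\min}t/2}F(t)\,dt\le2^n\bar v_S$, which gives the tail bound. ∎

To factor (5) over links, introduce commuting symbols $\xi_i$ with $\xi_i^2=0$ for $i\in V$. Put $\xi_i=0$ for $i\notin V$. The norm $\|\cdot\|$ of a polynomial in these symbols is the sum of the absolute values of its coefficients. This norm is submultiplicative. Write $[\xi_w]f$ for the coefficient of $\xi_w$ in $f$, and define

$$\phi_{ij}=e^{-\lambda_{ij}(\tau_i-\tau_j)^+}\bigl(1+\xi_i\lambda_{ij}\mathbf 1\{\tau_j<\tau_i\}\bigr),$$

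$$\mathcal I_wf=f\big|_{\xi_w=0,\ \tau_w=t}+\int_0^t[\xi_w]f\,d\tau_w.$$

Extracting $\xi_i$ from $\prod_j\phi_{ij}$ produces the sum over $j$ in (5). Thus

$$F=\Bigl(\prod_{w\in V}\mathcal I_w\Bigr)\prod_{\text{links }(i,j)}\phi_{ij}.\tag{6}$$

### B. Messages in gap coordinates

A tree decomposition of $G[V]$ of width at most $k$ is a tree whose vertices, here called *steps*, carry bags of at most $k+1$ nodes. Every edge lies in some bag, and the bags containing any one node form a nonempty subtree. Such a decomposition can be found in time $n^{O(k)}$ [17].

We use its standard rooted "nice" form [15, Ch. 7], with empty bags at the root and leaves. For every link $(i,j)$, we insert one link step whose bag contains $\{i,j\}\cap V$. There are $h=O(n^2)$ steps in all. Each step $x$ has a bag $B_x$ and a message $M_x$, given below in terms of its children $y,y'$.

| Step | Bag | Message |
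|---|---|---|
| Leaf | $B_x=\emptyset$ | $M_x=1$ |
| Introduce $w$ | $B_x=B_y\cup\{w\}$ | $M_x=M_y$ |
| Link $(i,j)$ | $B_x=B_y$ | $M_x=M_y\phi_{ij}$ |
| Join | $B_x=B_y=B_{y'}$ | $M_x=M_yM_{y'}$ |
| Forget $w$ | $B_x=B_y\setminus\{w\}$ | $M_x=\mathcal I_wM_y$ |

The message $M_x$ depends only on $t$ and on $\tau_i,\xi_i$ for $i\in B_x$. Each $w\in V$ is forgotten exactly once, and every link involving $w$ is processed below that step. By (6), the root message is $F$.

A *chart* of a bag is a sequence $\sigma=(i_1,\dots,i_r)$ of distinct nodes of the bag. It describes the region where $0<\tau_{i_1}<\dots<\tau_{i_r}<t$ and all other nodes of the bag have time $t$. Let $M_x^\sigma(g_0,\dots,g_r)$ be the message on this region, as a function of its $r+1\le k+2$ gaps. The rules become the following.

- A join multiplies messages pointwise.
- A link step multiplies by $(1+\lambda_{ij}\xi_i)e^{-\lambda_{ij}(\tau_i-\tau_j)}$ if $\tau_j<\tau_i$ on the chart, and by $1$ otherwise. In the first case, $\tau_i-\tau_j$ is a sum of consecutive gaps.
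- Introducing $w=i_q$ evaluates the child's message with $g_{q-1},g_q$ merged into $g_{q-1}+g_q$. If $w$ is not in $\sigma$, nothing changes.
- Forgetting $w$ gives

$$M_x^\sigma(g)=M_y^\sigma(g)\big|_{\xi_w=0}+\sum_{q=0}^rg_q\int_0^1[\xi_w]M_y^{\sigma_q}\bigl(\dots,ug_q,(1-u)g_q,\dots\bigr)\,du,\tag{7}$$

where $\sigma_q$ inserts $w$ into gap $q$.

**Lemma 4.** *Suppose $\Lambda=1$. Every $M_x^\sigma$ extends to an entire function. For complex gaps satisfying*

$$\sum_q|g_q|\le W,\qquad\sum_q\max(0,-\operatorname{Re}g_q)\le1,\tag{8}$$

*we have $\|M_x^\sigma(g)\|\le8(1+W)^n$.*

*Proof.* Each rule preserves entire functions. Let $\ell_x$ be the total rate of the links processed at or below $x$, and let $f_x$ be the number of nodes forgotten there. We prove the bound $e^{2\ell_x}(1+W)^{f_x}$ by induction. It holds at the leaves.

Conditions (8) survive both merging two gaps and splitting $g_q$ into $ug_q$ and $(1-u)g_q$. So an introduce step preserves the bound, and (7) multiplies it by at most $1+W$. A link factor has norm at most $(1+\lambda_{ij})e^{\lambda_{ij}}\le e^{2\lambda_{ij}}$. At a join, the bounds multiply while $\ell$ and $f$ add. Finally, $\ell_x\le1$, $f_x\le n$ and $e^2<8$. ∎

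### C. Proof of Theorem 1

For part (a), rescale the link rates so that $\Lambda=1$. Relative error is unaffected. We then have $\bar v_S\ge1/\mu(S)\ge1$ and $\log(1/\lambda_{\min})=O(L)$.

*Ranges.* Let $R_0$ be the least power of two with $R_0\ge2(n+b+1)/\lambda_{\min}$. Lemma 3 gives

$$\int_{R_0}^\infty F(t)\,dt\le2^{-b-1}\bar v_S.\tag{9}$$

Give a step $x$ at depth $d$ the range $R_x=2^dR_0$. Put

$$R_*=2^hR_0,\qquad W=(k+3)R_*,\qquad K=8(1+W)^n.$$

We may assume $k\le n\le L$. Then $h$, $\log R_*$ and $\log K$ are all $(L\log b)^{O(1)}$.

*Interpolation.* Let $m\ge2$ be an integer to be chosen. The $m$ Chebyshev zeros in $[-1,1]$ have Lebesgue constant at most $1+\frac2\pi\ln m\le m$. Also, Markov's inequality gives $\|P'\|_\infty\le m^2\|P\|_\infty$ for polynomials of degree less than $m$. Both facts are in [18].

Move each zero by at most $1/(2m^3)$ to a dyadic rational $z_a\in(-1,1)$ with $O(\log m)$ bits. For such polynomials,

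$$\|P\|_\infty\le m\Bigl(\max_a|P(z_a)|+\frac{\|P\|_\infty}{2m}\Bigr).$$

So the $z_a$ are distinct, and interpolation at them has operator norm at most $2m$.

For a power of two $R$, let $\Gamma(R)$ consist of the affine copies of these points in the intervals

$$[0,1],\ [1,2],\ [2,4],\ \dots,\ [R/2,R].$$

The grids are nested in $R$. We interpolate separately on each interval.

Each interval used is the middle third of a diameter of a disc contained in $\{\operatorname{Re}z\ge-1,\ |z|\le2R_*\}$. Let one gap range over this disc while the others are fixed in $[0,R_*]$. Then (8) holds, so the message has norm at most $K$. By Cauchy's estimate, its Taylor polynomial of degree $m-1$ about the center has error at most $\frac32K3^{-m}$ on the interval.

Interpolating in one gap therefore has error at most $(1+2m)\frac32K3^{-m}$. For interpolation operators $I_1,I_2$ in two gaps, write $f-I_1I_2f=(f-I_1f)+I_1(f-I_2f)$. It follows that interpolating a true message in one or two gaps has error at most

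$$\delta=14m^2K3^{-m}.$$

*Algorithm.* From the leaves upward, tabulate an approximation of every $M_x^\sigma$ on $\Gamma(R_x)^{r+1}$. Apply the rules of Section V-B to the children's tables, as follows.

At an introduce step, interpolate in the merged gap, which is at most $2R_x=R_y$. In (7), interpolate in the two split gaps. All other coordinates already lie on the child's grid. The integrands in (7) become piecewise polynomials with rational breakpoints, and we integrate them exactly. Evaluate exponentials and round the results so that each entry incurs a further error of at most $\delta$ in norm.

The output is the integral over $[0,R_0]$ of the interpolant of the root table.

*Error.* Let $\varepsilon_x$ be the largest error of a table entry at $x$. It is zero at the leaves. If the children's errors are at most $1$, then

$$\varepsilon_x\le\begin{cases}2m\varepsilon_y+2\delta&\text{introduce},\\ 2\varepsilon_y+\delta&\text{link},\\ (K+1)(\varepsilon_y+\varepsilon_{y'})+\delta&\text{join},\\ \varepsilon_y+W(4m^2\varepsilon_y+\delta)+\delta&\text{forget}.\end{cases}$$

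In every case, $\varepsilon_x\le4m^2K(\delta+\sum_y\varepsilon_y)$. Induction on height shows that all errors are at most

$$\eta=(12m^2K)^h\delta,$$

provided $\eta\le1$. The output then differs from $\int_0^{R_0}F$ by at most $R_0(2m\eta+\delta)\le3mR_0\eta$. Choose $m$ so that

$$3mR_0\eta=42m^3KR_0(12m^2K)^h\,3^{-m}\le2^{-b-1}.$$

Taking logarithms shows that $m=O(b)+(L\log b)^{O(1)}$ suffices. This choice also ensures $\eta\le1$. By (9) and $\bar v_S\ge1$, the total error is at most $2^{-b}\bar v_S$.

*Running time.* Each one-dimensional grid has at most

$$N_*=m(1+\log_2R_*)\le b(L\log b)^{O(1)}$$

points. A step has at most $(k+2)!$ charts, each with at most $N_*^{k+2}$ entries. An entry has at most $2^{k+1}$ coefficients of $O(m+k)$ bits. Since each interpolation involves at most two coordinates, an entry is computed in time $2^{O(k)}(N_*L)^{O(1)}$. Summing over the $h$ steps gives $b^{k+O(1)}(L\log b)^{O(k)}$. This proves (a).

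*Exact evaluation.* Return to the original rates, now assumed to be integers. Every $\mu$ in (2) lies in $\{1,\dots,\Lambda\}$. Hence $Q\bar v_S$ is an integer for

$$Q=\operatorname{lcm}(1,\dots,\Lambda)^n,$$

and Chebyshev's estimate gives $\log Q=O(n\Lambda)$. Since $\mu\ge1$, downward induction in (1) gives $\bar v_S\le n-|S|+1\le n$.

Apply (a) with $b=O(n\Lambda)$ chosen so that $2^b>2nQ$. The integer nearest to $Q\tilde v$ is then $Q\bar v_S$. As $L=O(n^2\log\Lambda)$, the running time is $\Lambda^{k+O(1)}(n\log\Lambda)^{O(k)}$. This proves (b). ∎

## VI. Conclusion

For any fixed treewidth, the exponential recursion of [1] can be replaced by a polynomial-time computation. It gives any requested number of digits for rational rates, and the exact age for integer rates written in unary. For exact evaluation, Theorems 2 and 3 show that a restriction on the topology is needed unless #P problems are solvable in polynomial time, and that the exponent must grow with the treewidth unless $\mathrm{FPT}=\mathrm W[1]$.

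Several questions remain. Theorem 1 gives no gain on networks of linear treewidth, such as expanders. We do not know whether the factor $\log n$ in the planar exponent can be removed, or whether Theorem 2(b) holds for connected graphs. The error analysis is also coarse, and a sharper one would be useful for implementation.

## References

[1] R. D. Yates, "The age of gossip in networks," *Proc. IEEE ISIT*, 2021. arXiv:2102.02893.

[2] P. Kaswan, P. Mitra, A. Srivastava and S. Ulukus, "Age of information in gossip networks: A friendly introduction and literature survey," arXiv:2312.16163.

[3] N. Robertson and P. D. Seymour, "Graph minors. V. Excluding a planar graph," *J. Combin. Theory Ser. B*, vol. 41, 1986.

[4] B. Buyukates, M. Bastopcu and S. Ulukus, "Version age of information in clustered gossip networks," arXiv:2109.08669.

[5] A. Srivastava and S. Ulukus, "Network connectivity–information freshness tradeoff in information dissemination over networks," arXiv:2405.19310.

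[6] T. J. Maranzatto and M. Michelen, "Age of gossip from connective properties via first passage percolation," arXiv:2409.12710.

[7] V. G. Kulkarni, "Shortest paths in networks with exponentially distributed arc lengths," *Networks*, vol. 16, 1986.

[8] R. Lapus, F. Simon and P. Tittmann, "Random information spread in networks," arXiv:1008.2081.

[9] E. Ando, "The distribution function of the longest path length in constant treewidth DAGs with random edge length," arXiv:1910.09791.

[10] E. Ando, "The complexity of computing path length distributions with edges i.i.d. random via local uniformity," arXiv:2607.10195.

[11] K. Kangas, M. Koivisto and S. Salonen, "A faster tree-decomposition based algorithm for counting linear extensions," *Algorithmica*, vol. 82, 2020.

[12] E. Eiben, R. Ganian, K. Kangas and S. Ordyniak, "Counting linear extensions: Parameterizations by treewidth," *Algorithmica*, vol. 81, 2019.

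[13] L. G. Valiant, "The complexity of enumeration and reliability problems," *SIAM J. Comput.*, vol. 8, 1979.

[14] OpenAI, "The exponential time hypothesis is false," preprint, github.com/openai/math, October 2026.

[15] M. Cygan et al., *Parameterized Algorithms*. Springer, 2015.

[16] M. Liśkiewicz, M. Ogihara and S. Toda, "The complexity of counting self-avoiding walks in subgraphs of two-dimensional grids and hypercubes," *Theoret. Comput. Sci.*, vol. 304, pp. 129–156, 2003.

[17] S. Arnborg, D. G. Corneil and A. Proskurowski, "Complexity of finding embeddings in a $k$-tree," *SIAM J. Algebraic Discrete Methods*, vol. 8, 1987.

[18] T. J. Rivlin, *Chebyshev Polynomials*, 2nd ed. Wiley, 1990.
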